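\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Testing equal mitosis with an unknown division rate:\\ a sharp threshold for the stationary size density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the stationary size distribution of a cell population reveals if cells divide equally, when the growth rate is known up to a constant and the rule that triggers division is unknown. The division fraction is assumed independent of the mother's size. If the coefficient of variation of the size at division is below $(1/(2\log^2 2)-1)^{1/2}\approx 20.2\%$, an unequal division kernel never yields the size density of an equal mitosis model. At this value, every unequal kernel does so for a suitable division rate. The threshold has a counterpart that can be checked on the observed sizes. For exponential growth, the size density decides the question if its own coefficient of variation is at most $(1/(4\log^4 2)-1)^{1/2}\approx 28.8\%$, and no larger constant works. For exponential growth and i.i.d.\ sizes, we also give a test whose level is guaranteed for every division rule. Against unimodal kernels it attains the minimax separation rate for the variance of the kernel. This rate is $n^{-1/2}$ below the second threshold and $n^{-1/4}$ at the threshold, and it does not tend to zero above it.
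\end{abstract}

\noindent AMS2020: 62G10, 35R30, 92D25.

\section{Introduction}

The sizes of many cells are easy to measure at one instant, whereas observing divisions requires following individuals over time. One would therefore like to read from sizes alone whether a mother gives two equal daughters. Suppose that a cell of size $x$ grows at speed $g(x)$ and splits at rate $B(x)$ into fractions $\theta$ and $1-\theta$, where $\theta$ has law $\kappa$. In steady exponential growth with Malthus parameter $\lambda$, the size density $N$ solves
\begin{equation}\label{eq:pde}
\partial_x\big(g(x)N(x)\big)+\big(\lambda+B(x)\big)N(x)=2\int_0^1 B\Big(\frac x\theta\Big)N\Big(\frac x\theta\Big)\frac{\kappa(d\theta)}{\theta}.
\end{equation}
The hypotheses of interest are $H_0:\kappa=\delta_{1/2}$ and $H_1:\kappa\neq\delta_{1/2}$.

Hoang, Nguyen, Pham Ngoc, Rivoirard and Tran \cite{HNPRT} treat this problem when $g$ and $B$ are known, for a size-structured model and for the adder model. They use the injectivity of $\kappa\mapsto N$ to reduce it to a goodness-of-fit test for one density. For \textit{E.~coli} data the rates have to be fitted under $H_0$ before the test is run, and the authors warn that the outcome may depend on the chosen model. This suggests the following question. \emph{Can a change of division rule hide unequal division completely, and if so, when?}

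The goal of this paper is to answer that question when $g$ is known up to a multiplicative constant. For a positive random variable $W$, set
\[
q(W)=\frac{\E W^2}{(\E W)^2},\qquad\text{and let}\qquad q_*=\frac1{2\log^22}\approx1.0407 .
\]
Thus $q(W)-1$ is the squared coefficient of variation. Let $X$ be the size of a sampled cell and $Y$ the size of a dividing cell. Our results are the following.
\begin{enumerate}
\item For any continuous positive $g$, unequal division cannot be hidden if $q(Y)<q_*$, and every unequal kernel can be hidden with $q(Y)=q_*$. There is also an explicit functional $Q(N)$ such that $N$ decides between $H_0$ and $H_1$ whenever $Q(N)\le q_*^2$, and this bound is sharp (Theorem \ref{th:threshold}). For exponential growth, $g(x)=rx$, one has $Q(N)=q(X)$.
\item For exponential growth, a weighted Kolmogorov test on the fractional parts of the $\log_2X_i$ has level at most $\alpha$ for all division rules and sample sizes. Over unimodal kernels and under the constraint $q(X)\le q_*^2-m$, with $m$ small and of either sign, it attains the minimax separation rate for $\Var(\kappa)$. This rate is of order $\sqrt{m^2+4n^{-1/2}}-m$ (Theorems \ref{th:upper} and \ref{th:lower}).
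\item The singular form of $H_0$ is what makes this possible. For exponential growth and a null kernel with a bounded density, no bound on the dispersion of $Y$ gives identifiability (Proposition \ref{prop:ac}).
\end{enumerate}

Earlier work on the inverse problem for \eqref{eq:pde} fixes or parametrizes one of the two unknowns. The division rate is estimated for a known kernel in \cite{DHRR,BDE,DOR}, and the kernel for a constant rate in \cite{HPRT}. Doumic, Escobedo and Tournus \cite{DET} identify both in the pure fragmentation equation when the rate is a power law. Genthon \cite{Genthon} fits an asymmetry parameter to lineage data, also with power-law rates. To our knowledge, the thresholds and the separation rates above are new.

We build on two known facts. For exponential growth, the size distribution is a multiplicative convolution of the law of $Y$ with a law that depends only on $\kappa$. Formulas of this kind go back to \cite{KS,Powell}, and general versions are due to Hein and Jafarpour \cite{HJ} and to \"Ocal and Stumpf \cite{OS}. Secondly, the functions $x^{1+2\pi ik/\log2}$ are dual eigenfunctions of equal mitosis with exponential growth, whatever $B$. They are used in \cite{BDG,GM} to describe oscillations. Here they serve as test functions that eliminate $B$, for every $g$.

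Section \ref{sec:model} describes the populations. Section \ref{sec:reform} reformulates $H_0$ without $B$ and establishes the thresholds. The test is studied in Section \ref{sec:test}, and Section \ref{sec:examples} treats two examples.

\section{Populations with an unspecified division rule}\label{sec:model}

Throughout, $g:(0,\infty)\to(0,\infty)$ is continuous. A \emph{kernel} is a probability measure on $(0,1)$ that is invariant under $\theta\mapsto1-\theta$. Factors in a product of random variables are independent unless they are functions of the same variable. We write
\[
\ell=\log2,\qquad \omega=2\pi/\ell,\qquad s_k=1+ik\omega\quad(k\in\mathbb Z).
\]

\subsection{Stationary states of the mitosis and adder models}

Let a probability density $N$ solve \eqref{eq:pde}, with $BN$ integrable and no flux $gN$ at $0$ and $\infty$. Then $\lambda=\int BN$, and $BN/\lambda$ is the density of the size at division $Y$. Integration over $(x,\infty)$ gives the relation of Collins and Richmond \cite{CR}:
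\begin{equation}\label{eq:state}
g(x)N(x)=\lambda\big[\Prb(X>x)+\Prb(Y>x)-2\Prb(\theta Y>x)\big]\qquad\text{for a.e. }x>0 .
\end{equation}
We take this relation as our model. A \emph{stationary state} consists of a probability density $N$ and a probability measure $\mu$ on $(0,\infty)$, both with a finite second moment, a number $\lambda>0$ and a kernel $\kappa$, such that \eqref{eq:state} holds with $X\sim N$, $Y\sim\mu$ and $\theta\sim\kappa$.

The adder model is covered. There the division rate is $g(x)B(a)$, where $a$ is the size added since birth. Integrating its stationary equation over $a$ shows that the size marginal solves \eqref{eq:pde} with the rate $g(x)\int B(a)N(a,x)\,da/N(x)$.

Conversely, suppose that $\mu$ has a density $p$ and that $N>0$ a.e.\ on $\{p>0\}$. Differentiating \eqref{eq:state} gives \eqref{eq:pde} with $B=\lambda p/N$, and we then call the state a \emph{mitosis model}. Our positive results hold for stationary states in general, and all our counterexamples are mitosis models.

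Multiplying $g$ by a constant only changes $\lambda$. Some knowledge of $g$ is necessary, however. Any positive continuous density $N$ satisfies \eqref{eq:state} with $\kappa=\delta_{1/2}$, $\lambda=1$, $Y\sim N$ and $g(x)=2\Prb(x<X\le2x)/N(x)$.

\subsection{A factorization of the stationary equation}

Given a kernel $\kappa$, let $V_\kappa$ have density
\[
f_\kappa(x)=2x^{-2}\,\E[\theta\ind_{\theta\le x}],\qquad 0<x<1 .
\]
By Fubini's theorem and $\E\theta=1/2$,
\begin{equation}\label{eq:mellinV}
\E V_\kappa^s=\frac{1-2\E\theta^s}{s-1}\qquad(\Re s\ge0,\ s\ne1),
\end{equation}
and $s=0$ confirms that $f_\kappa$ has mass one. With $\mathcal H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, we get
\begin{equation}\label{eq:momentsV}
\E V_\kappa=\E\mathcal H(\theta)\le\ell,\qquad \E V_\kappa^2=2\E[\theta(1-\theta)].
\end{equation}
We write $V_0$ for $V_{\delta_{1/2}}$. It has density $x^{-2}$ on $(1/2,1)$, so that $\E V_0=\ell$, $\E V_0^2=1/2$ and $q(V_0)=q_*$.

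\begin{proposition}\label{prop:factor}
Let $Z=YV_\kappa$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:state} depends on $(\mu,\kappa)$ only through the law of $Z$.
\item[(ii)] In a stationary state, $\lambda=\E g(X)/\E X$ and
\begin{equation}\label{eq:mellinZ}
(s-1)\,\E Z^s=\frac s\lambda\,\E[g(X)X^{s-1}]-\E X^s\qquad(0<\Re s\le2).
\end{equation}
Hence $N$ and $g$ determine the law of $Z$.
\item[(iii)] If $g(x)=rx$, every pair $(\mu,\kappa)$ with $\E Y^2<\infty$ belongs to exactly one stationary state, in which $\lambda=r$ and $X$ has the law of $Z$. This state is a mitosis model if $\mu$ has a density.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x<1$, Fubini's theorem gives $\Prb(V_\kappa\le x)=2\Prb(\theta\le x)-xf_\kappa(x)$. Therefore, for all $x>0$,
\[
\ind_{x<1}-2\Prb(\theta>x)=xf_\kappa(x)-\Prb(V_\kappa>x).
\]
Replace $x$ by $x/Y$ and take expectations. If $z$ denotes the density of $Z$, equation \eqref{eq:state} becomes
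\begin{equation}\label{eq:stateZ}
\lambda^{-1}g(x)N(x)-\Prb(X>x)=xz(x)-\Prb(Z>x).
\end{equation}
This proves (i). Multiplying by $sx^{s-1}$ and integrating gives \eqref{eq:mellinZ}, and $s=1$ gives $\lambda$. The values of $\E Z^s$ on $\Re s=1$ determine the law of $Z$.

Let $g(x)=rx$. Then $N=z$ and $\lambda=r$ solve \eqref{eq:stateZ}. By (ii), any solution has $\lambda=r$ and $\E X^s=\E Z^s$. Finally $f_\kappa>0$ on $(1/2,1)$, so $z(x)>0$ whenever $\Prb(x<Y<2x)>0$. If $\mu$ has density $p$, this holds for a.e.\ $x$ with $p(x)>0$.
\end{proof}

Part (iii) is the convolution formula of \cite{HJ,OS}. For general $g$, part (ii) shows that
\begin{equation}\label{eq:Q}
Q(N):=\frac{2\lambda^{-1}\E[Xg(X)]-\E X^2}{\big(\lambda^{-1}\E[g(X)(1+\log X)]-\E[X\log X]\big)^2}=q(Z)=q(Y)\,q(V_\kappa).
\end{equation}
This quantity depends only on $N$ and on $g$ up to a constant. It equals $q(X)$ when $g(x)=rx$.

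\section{Reformulation of the test without the division rate}\label{sec:reform}

For a fixed $g$, we call $N$ \emph{ambiguous} if it belongs both to a stationary state with $\kappa=\delta_{1/2}$ and to one with $\kappa\ne\delta_{1/2}$.

\subsection{The stationary solutions under $H_0$}

Let $\T=\R/\mathbb Z$, identified with $[0,1)$, and let $\{\cdot\}$ denote the fractional part. For a measure or a function on $\T$ we write $\hat\nu(k)=\int e^{2\pi iku}\nu(du)$. To a positive integrable variable $W$ we associate the probability measure
\[
\nu_W(A)=\frac{\E\big[W\ind_{\{\log_2W\}\in A}\big]}{\E W},\qquad\text{so that}\qquad\hat\nu_W(k)=\frac{\E W^{s_k}}{\E W}.
\]
By \eqref{eq:mellinV},
\begin{equation}\label{eq:fourier}
\hat\nu_Z(k)=\hat\nu_Y(k)\,\frac{1-\hat\nu_\theta(k)}{ik\omega\,\E V_\kappa}\qquad(k\ne0).
\end{equation}
Under $H_0$ we have $\hat\nu_\theta(k)=1$ for all $k$. Hence
\begin{equation}\label{eq:null}
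H_0\quad\Longrightarrow\quad\nu_Z=\Leb,
\end{equation}
for every division rule. For exponential growth, \eqref{eq:null} says that cell sizes weighted by mass follow Benford's law in base $2$. It is an instance of the classical fact that this law is inherited from one factor of an independent product \cite{BH}.

To reverse \eqref{eq:null}, we examine the two factors in \eqref{eq:fourier}.

\begin{lemma}\label{lem:kernel}
(i) If $\kappa\ne\delta_{1/2}$, then $\hat\nu_\theta(k)\ne1$ for every $k\ne0$.

\noindent(ii) For every kernel, $q(V_\kappa)\ge q_*(1+\Var(\kappa))$.
\end{lemma}

\begin{proof}
(i) Let $k\ge1$ and $\xi=2^{1/k}$. If $\hat\nu_\theta(k)=1$, then $\theta$ is almost surely an integer power of $\xi$, and so is $1-\theta$ by symmetry. Each is thus of the form $2^j\xi^l$ with $j\in\mathbb Z$ and $0\le l<k$. By Eisenstein's criterion, $1,\xi,\dots,\xi^{k-1}$ are linearly independent over $\mathbb Q$. Since the two numbers add up to $1$, both have $l=0$. Both are then at most $1/2$, so $\theta=1/2$.

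(ii) We use Tops\o e's inequality $\mathcal H(\theta)\le\ell\,(4\theta(1-\theta))^{1/(2\ell)}$, valid on $[0,1]$ \cite{Topsoe}. Put $u=2\theta-1$. By \eqref{eq:momentsV}, the Cauchy--Schwarz inequality and concavity,
\[
(\E V_\kappa)^2\le\ell^2\,\E[1-u^2]\;\E\big[(1-u^2)^{1/\ell-1}\big]\le2\ell^2\,\E V_\kappa^2\,\big(1-4(1/\ell-1)\Var(\kappa)\big).
\]
The claim follows since $4(1/\ell-1)>1$.
\end{proof}

The next lemma shows that $\nu_Y$ cannot be uniform if $Y$ is concentrated. Define
\[
\varepsilon(Y)=1-\sqrt{q(Y)/q_*},\qquad \Lambda_Y(u)=\sum_{k\ne0}\frac{\hat\nu_Y(k)}{4\pi^2k^2}\,e^{-2\pi iku}.
\]

\begin{lemma}\label{lem:cosh}
For every positive $Y$ with $\E Y^2<\infty$, we have $\|\Lambda_Y\|_\infty\ge\varepsilon(Y)$.
\end{lemma}

\begin{proof}
Let $\chi$ be the $1$-periodic function equal to $q_*^{-1/2}\cosh(\ell(u-\frac12))$ on $[0,1]$. Since $2\sinh(\ell/2)/\ell=\sqrt{q_*}$, direct integration gives $\hat\chi(k)=1/(1+k^2\omega^2)$. In particular $\chi$ is a probability density on $\T$. Comparing Fourier coefficients, and using $2\ell^2<1$,
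\[
\chi*\nu_Y=1+\ell^2(\Lambda_Y-\chi*\Lambda_Y)\ge1-\|\Lambda_Y\|_\infty .
\]
On the other hand, $\chi(\frac12-t)\le q_*^{-1/2}\cosh(\ell t)$ for every real $t$. With $c=(\E Y^2)^{1/2}$, this gives
\[
(\chi*\nu_Y)\big(\tfrac12+\log_2c\big)\le\frac{\E[Y\cosh(\log(Y/c))]}{\sqrt{q_*}\;\E Y}=\frac{c}{\sqrt{q_*}\;\E Y}=\sqrt{q(Y)/q_*}.\qedhere
\]
\end{proof}

\subsection{Identifiability and its threshold}

\begin{theorem}\label{th:threshold}
Let $g$ be any continuous positive growth rate.
\begin{enumerate}
\item[(i)] If a stationary state has $\kappa\ne\delta_{1/2}$ and $q(Y)<q_*$, then $\nu_Z\ne\Leb$ and $N$ is not ambiguous.
\item[(ii)] If a stationary state has $Q(N)\le q_*^2$, then $\kappa=\delta_{1/2}$ if and only if $\nu_Z=\Leb$, and $N$ is not ambiguous.
\item[(iii)] For every kernel $\kappa\ne\delta_{1/2}$, there are two mitosis models with the same $N$ and $\lambda$ and with kernels $\kappa$ and $\delta_{1/2}$. In the first one, $q(Y)=q_*$. As $\kappa$ varies, $Q(N)$ takes every value in $(q_*^2,\infty)$.
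\end{enumerate}
\end{theorem}

In (i), no bound is placed on the dispersion of the competing equal mitosis model.

\begin{proof}
(i) By Lemma \ref{lem:cosh}, $\hat\nu_Y(k)\ne0$ for some $k\ne0$. By Lemma \ref{lem:kernel}(i) and \eqref{eq:fourier}, $\hat\nu_Z(k)\ne0$. Since $N$ determines $\nu_Z$, \eqref{eq:null} excludes any state with density $N$ and kernel $\delta_{1/2}$.

(ii) If $\kappa\ne\delta_{1/2}$, then $q(V_\kappa)>q_*$ by Lemma \ref{lem:kernel}(ii). So $q(Y)<q_*$ by \eqref{eq:Q}, and (i) applies. The converse is \eqref{eq:null}. Both $Q(N)$ and $\nu_Z$ are determined by $N$, so $N$ is not ambiguous.

(iii) We exchange the two factors of $Z=V_0V_\kappa$. This product arises from the kernel $\kappa$ with $Y=V_0$, and also from the kernel $\delta_{1/2}$ with $Y=V_\kappa$. By Proposition \ref{prop:factor}(i), it suffices to solve \eqref{eq:state} for the first pair with $N>0$ wherever $f_\kappa>0$. This set contains $(1/2,1)$, so both states will be mitosis models.

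Let $L$ be twice the density of $\theta V_0$ minus the density of $V_0$. Then $\int_0^1L=1$ and $L\ge0$ on $(0,1/2)$. On $(1/2,1)$,
\[
L(x)=x^{-2}\big(2\E[\theta\ind_{\theta>x}]-1\big)=-f_\kappa(x)<0 .
\]
Put $G(x)=\int_{1/2}^xdy/g(y)$. The function $\lambda\mapsto\int_0^1e^{\lambda G}L$ is continuous on $[0,\infty)$, equals $1$ at $0$, and tends to $-\infty$. Let $\lambda>0$ be one of its zeros. Define $N=0$ on $[1,\infty)$ and
\[
N(x)=\frac{\lambda}{g(x)}\int_0^xe^{\lambda(G(y)-G(x))}L(y)\,dy,\qquad0<x<1 .
\]
For $x\ge1/2$ the integral equals minus the integral over $(x,1)$, so $N(x)>0$. For $x<1/2$ we have $N(x)\ge0$. If moreover $f_\kappa(x)>0$, then $\int_0^xL=2\Prb(\theta V_0\le x)>0$, so $N(x)>0$.

By construction $(gN)'+\lambda N=\lambda L$ on $(0,1)$. The flux $gN$ vanishes at $1$ by the choice of $\lambda$, and at $0$ because $g(x)N(x)\le\lambda\int_0^x|L|$. Hence
\[
g(x)N(x)+\lambda\int_0^xN=\lambda\big[2\Prb(\theta V_0\le x)-\Prb(V_0\le x)\big].
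\]
At $x=1$ this gives $\int N=1$, and the identity is then \eqref{eq:state}.

Finally $Q(N)=q_*\,q(V_\kappa)$. For $\kappa=\frac12(\delta_t+\delta_{1-t})$ we have $q(V_\kappa)=2t(1-t)/\mathcal H(t)^2$. This is continuous in $t$, equals $q_*$ at $t=1/2$, and tends to infinity as $t\to0$.
\end{proof}

\subsection{Null kernels with a density}

The argument above uses the zeros of $1-2\E\theta^s$ on the line $\Re s=1$. A kernel with a density has no such zero except $s=1$, and for such a null hypothesis the threshold can disappear.

\begin{proposition}\label{prop:ac}
Let $g(x)=rx$ and let $\kappa_0$ be a kernel with a bounded density $h$. For every $\epsilon>0$ there are two mitosis models with the same $N$, with kernels $\kappa_0$ and $\kappa\ne\kappa_0$, and with $q(Y)\le1+\epsilon$ in both.
\end{proposition}

\begin{proof}
We use a theorem of Krein \cite{Krein}: if $K\in L^1(\R)$ and its Fourier transform never equals $1$, then $f\mapsto f-\int_0^\infty K(\cdot-t)f(t)\,dt$ is a Fredholm operator on $L^1(\R_+)$.

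The function $1-2\int\theta^sh(\theta)\,d\theta$ is analytic and not identically zero on $\Re s>-1$. Choose $\eta\in(0,1)$ such that it has no zero on $\Re s=-\eta$. Let $\circledast$ denote multiplicative convolution. After the change of variable $x=e^{-t}$, Krein's theorem shows that $\sigma\mapsto\sigma-2h\circledast\sigma$ has a range of finite codimension in $L^1((0,1),x^{-\eta}dx)$. The functions $h\varphi$, with $\varphi$ real, bounded, symmetric about $1/2$ and $\int h\varphi=0$, form an infinite-dimensional subspace. So there are such a $\varphi$, with $|\varphi|\le1$ and $h\varphi\ne0$, and a real $\sigma\in L^1(0,1)$ with $\sigma-2h\circledast\sigma=2h\varphi$.

For small $t>0$, the kernel $\kappa$ with density $h(1+t\varphi)$ satisfies
\[
\delta_1-2\kappa=(\delta_1-2\kappa_0)\circledast(\delta_1-t\sigma).
\]
Comparing total masses gives $\int\sigma=0$. Set
\[
\mu=(1-t\|\sigma\|_1)\sum_{j\ge0}(t|\sigma|)^{\circledast j},\qquad\mu_0=\mu\circledast(\delta_1-t\sigma)\ge\mu-t|\sigma|\circledast\mu\ge0 .
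\]
These are probability measures on $(0,1]$, and both tend to $\delta_1$ as $t\to0$. By \eqref{eq:mellinV}, the pairs $(\mu,\kappa)$ and $(\mu_0,\kappa_0)$ give the same law of $Z$. This remains true after multiplying both division sizes by a uniform variable on $[1-t,1]$, which gives them densities. We conclude by Proposition \ref{prop:factor}(iii).
\end{proof}

\section{Testing procedure}\label{sec:test}

We observe i.i.d.\ sizes $X_1,\dots,X_n$ with density $N$ and put $U_i=\{\log_2X_i\}$. As in \cite{HNPRT}, sampling from the stationary density is an assumption. Under exponential growth and equal mitosis, a population that starts elsewhere may approach this density only in time average \cite{BDG}.

For exponential growth we have $\nu_Z=\nu_X$. In view of \eqref{eq:null}, we set
\begin{equation}\label{eq:test}
S_n=\sup_{0\le u\le1}\Big|\sum_{i=1}^nX_i\big(\ind_{U_i\le u}-u\big)\Big|,\qquad
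\phi=\ind\Big\{S_n>t_\alpha\Big(\sum_{i=1}^nX_i^2\Big)^{1/2}\Big\},
\end{equation}
with $t_\alpha=8+\sqrt{2\log(1/\alpha)}$. The value $\phi=1$ rejects $H_0$.

A kernel is \emph{unimodal} if it is a mixture of uniform laws on the intervals $[\frac12-t,\frac12+t]$, $0\le t\le\frac12$. An atom at $1/2$ is allowed. For such kernels we measure the distance to $H_0$ by $\Var(\kappa)$. For arbitrary kernels we use
\[
\Delta(\kappa)=\E\big[\theta(1-\theta)(2\theta-1)^2\big],
\]
which vanishes only at $\delta_{1/2}$. Given a bound $\bar q$ on $q(X)$, let $m=q_*^2-\bar q$ and let $\rho_n(m)$ be the positive root of $\rho(\rho+m)=n^{-1/2}$:
\[
\rho_n(m)=\frac{\sqrt{m^2+4n^{-1/2}}-m}2\asymp
\begin{cases}
n^{-1/2}/m&\text{if }m\ge n^{-1/4},\\
n^{-1/4}&\text{if }|m|\le n^{-1/4},\\
|m|&\text{if }m\le-n^{-1/4}.
\end{cases}
\]

\begin{theorem}\label{th:upper}
Let $g(x)=rx$, $\alpha,\beta\in(0,1)$, $n\ge1$ and $\bar q\in(q_*,2]$.
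\begin{enumerate}
\item[(i)] $\Prb(\phi=1)\le\alpha$ in every stationary state with $\kappa=\delta_{1/2}$.
\item[(ii)] There is $C=C(\alpha,\beta)$ such that $\Prb(\phi=0)\le\beta$ in every stationary state with $q(X)\le\bar q$, $\kappa$ unimodal and $\Var(\kappa)\ge C\rho_n(m)$.
\item[(iii)] If $m>0$, there is $C'=C'(\alpha,\beta,m)$ such that $\Prb(\phi=0)\le\beta$ in every stationary state with $q(X)\le\bar q$ and $\Delta(\kappa)\ge C'n^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:lower}
Let $g(x)=rx$, let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $q_1\in(q_*,q_*^2)$. There is $c=c(\alpha,\beta,q_1)>0$ with the following property. For all $n\ge1$ and $\bar q\in[q_1,2]$, there are two mitosis models with $q(X)\le\bar q$ such that:
\begin{itemize}
\item the first has kernel $\delta_{1/2}$;
\item the second has a unimodal kernel $\kappa$ with $\min(\Var(\kappa),\Delta(\kappa))\ge c\rho_n(m)$;
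\item no test based on $n$ sizes has error at most $\alpha$ under the first and at most $\beta$ under the second.
\end{itemize}
\end{theorem}

The test $\phi$ does not use $\bar q$, so it attains the minimax rate in the three regimes simultaneously. It also tolerates i.i.d.\ positive multiplicative measurement errors with an unknown square-integrable law. By Proposition \ref{prop:factor}(iii), such errors only change $\mu$, and Theorem \ref{th:upper} applies to the noisy sizes.

\subsection{Distance to the null hypothesis}

For any $g$, define the continuous function $F(u)=\nu_Z([0,u])-u$ on $\T$, and let $D(N)=\|F\|_\infty$. The following is a quantitative form of Theorem \ref{th:threshold}(i).

\begin{proposition}\label{prop:signal}
Consider a stationary state with $\varepsilon(Y)\ge\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\kappa$ is unimodal, then $D(N)\ge\varepsilon\Var(\kappa)/13$.
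\item[(ii)] For any kernel, $D(N)\ge c(\varepsilon)\Delta(\kappa)$, where $c(\varepsilon)>0$ depends only on $\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Integration by parts gives $\hat\nu_Z(k)=-2\pi ik\hat F(k)$ for $k\ne0$. So \eqref{eq:fourier} reads
\begin{equation}\label{eq:Fhat}
\hat F(k)=\frac{\ell}{\E V_\kappa}\,\big(1-\hat\nu_\theta(k)\big)\,\hat\Lambda_Y(k)\qquad(k\neq0),
\end{equation}
where $\ell/\E V_\kappa\ge1$.

(i) Let $v=\Var(\kappa)>0$. We invert \eqref{eq:Fhat} by showing that the random walk on $\T$ with step law $\nu_\theta$ mixes in $O(1/v)$ steps.

First let $\theta$ be uniform on $[a,b]=[\frac12-t,\frac12+t]$ with $0<t<\frac12$, and call $\nu^t$ the corresponding measure $\nu_\theta$. Fix $k\ne0$. Put $\sigma=k\omega/2$ and $y=\log(b/a)$, so that $\sinh y=t/(ab)$ and $y\ge4t$. Then
\[
|\hat\nu^t(k)|^2=\frac{|b^{2+2i\sigma}-a^{2+2i\sigma}|^2}{4t^2(1+\sigma^2)}=\frac{1+\sin^2(\sigma y)/\sinh^2y}{1+\sigma^2}.
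\]
The inequalities $\sinh y\ge y$ and $\sin^2x\le x^2/(1+x^2/3)$ give $\sin^2(\sigma y)/\sinh^2y\le\sigma^2/(1+\sigma^2t^2)$. Since $\sigma^2>20k^2$ and $t^2\le1/4$,
\begin{equation}\label{eq:uniform}
|\hat\nu^t(k)|^2\le\frac{1+t^2}{1+\sigma^2t^2}\le\frac1{1+15k^2t^2}.
\end{equation}
By continuity this also holds for $t=0$ and $t=1/2$.

For a unimodal kernel, all the uniform components have mean $1/2$. Hence $\nu_\theta=\E\nu^\tau$, where the half-width $\tau\in[0,1/2]$ satisfies $\E\tau^2=3v$. Let $j=\lceil3/v\rceil$, let $\tau_1,\dots,\tau_j$ be independent copies of $\tau$, and put $S=\sum_i\tau_i^2$. Then $\E S\ge9$ and $\Var S\le\E S/4$, so $\Prb(S<9/2)\le1/9$ by Chebyshev's inequality. Let $\|\cdot\|$ denote the total variation norm, which is the $L^1$ norm for densities. On the event $S\ge9/2$, Parseval's identity and \eqref{eq:uniform} give
\[
\|\nu^{\tau_1}*\dots*\nu^{\tau_j}-\Leb\|^2\le\sum_{k\ne0}\frac1{1+15k^2S}\le\frac{\pi^2}{45S}\le\frac1{16}.
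\]
Averaging over the $\tau_i$ yields $\|\nu_\theta^{*j}-\Leb\|\le\frac29+\frac14<\frac12$. By submultiplicativity, $\|\nu_\theta^{*l}-\Leb\|\le2\cdot2^{-\lfloor l/j\rfloor}$ for all $l\ge0$. So the signed measure $\Gamma=\sum_{l\ge0}(\nu_\theta^{*l}-\Leb)$ satisfies $\|\Gamma\|\le4j\le13/v$.

We have $\hat\Gamma(0)=0$ and $\hat\Gamma(k)=1/(1-\hat\nu_\theta(k))$ for $k\ne0$. By \eqref{eq:Fhat}, $F*\Gamma=(\ell/\E V_\kappa)\Lambda_Y$. Lemma \ref{lem:cosh} now gives $\varepsilon\le\|\Lambda_Y\|_\infty\le13D(N)/v$.

(ii) Let $K=\lceil1/\varepsilon\rceil$. Since $\sum_{|k|>K}|\hat\Lambda_Y(k)|\le\varepsilon/2$, Lemma \ref{lem:cosh} provides $1\le k\le K$ with $|\hat\Lambda_Y(k)|\ge\varepsilon/(4K)$. By Proposition \ref{prop:app} in the appendix, $|1-\hat\nu_\theta(k)|\ge c_k\Delta(\kappa)$ with $c_k>0$. Hence
\[
D(N)\ge|\hat F(k)|\ge\frac{\varepsilon}{4K}\,\min_{1\le l\le K}c_l\;\Delta(\kappa).\qedhere
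\]
\end{proof}

\subsection{Level and power}

We need a standard maximal inequality. For independent pairs $(W_i,U_i)$ with $\E W_i^2<\infty$,
\begin{equation}\label{eq:maximal}
\E\sup_u\Big|\sum_i\big(W_i\ind_{U_i\le u}-\E[W_i\ind_{U_i\le u}]\big)\Big|\le4\Big(\sum_i\E W_i^2\Big)^{1/2}.
\end{equation}
Indeed, symmetrization by random signs costs a factor $2$. Given the pairs, ordered according to the $U_i$, the supremum is at most the maximum modulus of a martingale, and Doob's inequality costs another factor $2$. If $\ind_{U_i\le u}$ is replaced by $\ind_{U_i\le u}-u$ with $u\in[0,1]$, then \eqref{eq:maximal} holds with $5$ in place of $4$.

\begin{proof}[Proof of Theorem \ref{th:upper}]
(i) By Proposition \ref{prop:factor}(iii) we may write $X_i=Y_iV^{(i)}$, where the $V^{(i)}$ are copies of $V_0$. Condition on the $Y_i$ and put $\Sigma=(\sum_iY_i^2)^{1/2}$. By \eqref{eq:null}, $\nu_{yV_0}=\Leb$ for every $y>0$, so each summand in $S_n$ is centred. The maximal inequality bounds the conditional mean of $S_n$ by $5\Sigma/\sqrt2\le4\Sigma$.

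The $i$-th summand lies in $[-uY_i,(1-u)Y_i]$, so changing $V^{(i)}$ changes $S_n$ by at most $Y_i$. By the bounded differences inequality \cite{McD}, $S_n$ exceeds $(4+x)\Sigma$ with conditional probability at most $e^{-2x^2}$. Thus $\Prb(S_n>t_\alpha\Sigma/2)\le\alpha$. We conclude because $X_i\ge Y_i/2$.

(ii) We have $S_n\ge nD(N)\E X-\zeta$, where $\zeta$ is the supremum of the modulus of the centred sum and $\E\zeta\le5(n\E X^2)^{1/2}$. Apply Markov's inequality to $\zeta+t_\alpha(\sum_iX_i^2)^{1/2}$. Since $q(X)\le2$,
\begin{equation}\label{eq:power}
\Prb(\phi=0)\le\frac{\sqrt2\,(5+t_\alpha)}{\sqrt n\,D(N)}.
\end{equation}
Let $\rho=\rho_n(m)$ and $v=\Var(\kappa)\ge C\rho$ with $C\ge1$. Then $v+m\ge\rho+m>0$. By \eqref{eq:Q} and Lemma \ref{lem:kernel}(ii), $q(Y)\le\bar q/(q_*(1+v))$. Since $v\le1/4$,
\begin{equation}\label{eq:margin}
\varepsilon(Y)\ge\frac12\Big(1-\frac{q(Y)}{q_*}\Big)\ge\frac{m+q_*^2v}{2q_*^2(1+v)}\ge\frac{m+v}4 .
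\end{equation}
Proposition \ref{prop:signal}(i) gives
\[
D(N)\ge\frac{v(v+m)}{52}\ge\frac{C\rho(\rho+m)}{52}=\frac{C}{52\sqrt n}.
\]
By \eqref{eq:power}, it suffices to take $C=52\sqrt2(5+t_\alpha)/\beta$.

(iii) If $m>0$, then \eqref{eq:margin} holds for every kernel and gives $\varepsilon(Y)\ge m/4$. Combine Proposition \ref{prop:signal}(ii) with \eqref{eq:power}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We perturb the exchange of factors used in Theorem \ref{th:threshold}(iii). Let $\kappa_1$ be uniform on $[2/5,3/5]$, let $V_1=V_{\kappa_1}$, and let $V_0'$ be a copy of $V_0$. Let $W$ be uniform on an interval centred at $\ell$, contained in $[2/3,3/4]$, and so short that $q_*q(W)<q_1$. Put $d=q_*^2-q_*q(W)$, so that $d>q_*^2-q_1>0$.

Write $[A]$ for the density of a variable $A$. For $a,b\in[0,1]$ and $j\in\{0,1\}$, define
\[
N_j=(1-a)(1-b)\,[V_0V_0']+(1-a)b\,[V_0V_1]+a(1-b)\,[WV_0]+ab\,[WV_j].
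\]
The map $\kappa\mapsto f_\kappa$ is linear. By Proposition \ref{prop:factor}(iii), $N_1$ is the density of the mitosis model with
\[
\mu=(1-a)[V_0]+a[W],\qquad\kappa=(1-b)\delta_{1/2}+b\kappa_1 .
\]
This kernel is unimodal, with $\Var(\kappa)=b/300$ and $\Delta(\kappa)\ge0.96\Var(\kappa)$. Every term of $N_0$ contains a factor $V_0$. So $N_0$ is the density of the equal mitosis model with $\mu=(1-a)(1-b)[V_0]+(1-a)b[V_1]+a[W]$.

In both models, $q(X)$ is a smooth function of $(a,b)\in[0,1]^2$. At $b=0$ it equals $q_*^2-ad$, because $\E W=\E V_0$. Hence $q(X)\le q_*^2-ad+C_1b$ for some $C_1=C_1(q_1)>0$. With $\rho=\rho_n(m)$ and a small $c_0\in(0,1/C_1]$, choose
\[
b=c_0\rho,\qquad a=(m+C_1b)_+/d .
\]
We have $\rho\le2$ and $m\le q_*^2-q_1<d$. So for $c_0$ small enough, $b\le1/2$ and $a\le a_0$, where $a_0<1$ depends only on $q_1$. Both models then satisfy $q(X)\le q_*^2-m=\bar q$, and
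\[
ab\le c_0\,\rho(\rho+m)/d=c_0\,n^{-1/2}/d .
\]

The difference $N_1-N_0$ equals $ab\,([WV_1]-[WV_0])$, and the last factor is bounded and supported in $[4/15,3/4]$. On that interval $[V_0V_0'](x)=x^{-2}(\ell-|\log2x|)$ is bounded below by a positive constant. Since $N_0\ge\frac12(1-a_0)[V_0V_0']$,
\[
\int\frac{(N_1-N_0)^2}{N_0}\le\frac{C_2c_0^2}n
\]
for some $C_2=C_2(q_1)$. The chi-square divergence between the laws of the two samples is therefore at most $e^{C_2c_0^2}-1$. The two error probabilities of any test add up to at least $1-\frac12(e^{C_2c_0^2}-1)^{1/2}$, which exceeds $\alpha+\beta$ for small $c_0$.
\end{proof}

\subsection{Other growth rates}

For a general $g$, a similar test is available under a moment bound. Let $U=\{\log_2X\}$ and
\[
F_1(u)=\frac{\E[g(X)\ind_{U\le u}]}{\E g(X)},\qquad F_2(u)=\frac{\E[X\ind_{U\le u}]}{\E X}.
\]
Then
\begin{equation}\label{eq:general}
\frac{\E Z}{\E X}\,F(u)=F_1(u)-u-\ell\int_0^u(F_1-F_2)+\ell u\int_0^1(F_1-F_2).
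\end{equation}
Indeed, both sides vanish at $0$ and $1$, and by \eqref{eq:mellinZ} at $s=s_k$ their derivatives have the same Fourier coefficients. Let $T_n$ be the supremum norm of the right-hand side when the expectations in $F_1,F_2$ are replaced by sample means.

\begin{proposition}\label{prop:general}
Consider the stationary states with $q(X)\le M$ and $q(g(X))\le M$. On this class, the test that rejects when $T_n>9\alpha^{-1}\sqrt{M/n}$ has level at most $\alpha$. Its power is at least $1-\beta$ whenever
\[
\frac{\E Z}{\E X}\,D(N)\ge9(\alpha^{-1}+\beta^{-1})\sqrt{M/n}.
\]
In particular, it is consistent against each state of the class with $\kappa\ne\delta_{1/2}$ and $q(Y)<q_*$.
\end{proposition}

\begin{proof}
Let $W_i$ be the weights $g(X_i)/\E g(X)$ for $j=1$, or $X_i/\E X$ for $j=2$, and let $\bar W$ be their sample mean. The empirical version $F_{j,n}$ of $F_j$ takes values in $[0,1]$ and satisfies
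\[
F_{j,n}(u)-F_j(u)=\Big(\frac1n\sum_iW_i\ind_{U_i\le u}-F_j(u)\Big)+F_{j,n}(u)(1-\bar W).
\]
By \eqref{eq:maximal}, $\E\|F_{j,n}-F_j\|_\infty\le5\sqrt{M/n}$. Also $|\int_0^uf-u\int_0^1f|\le\|f\|_\infty/2$ for any bounded $f$. So \eqref{eq:general} gives
\[
\E\Big|T_n-\frac{\E Z}{\E X}D(N)\Big|\le5(1+\ell)\sqrt{M/n}\le9\sqrt{M/n}.
\]
We conclude by Markov's inequality, \eqref{eq:null} and Theorem \ref{th:threshold}(i).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{An ambiguous density with monotone division rates}

Take $g(x)=x$ and the uniform kernel, which is one of the alternatives simulated in \cite{HNPRT}. After doubling all sizes, the construction of Theorem \ref{th:threshold}(iii) gives $\lambda=1$ and
\[
N(x)=\frac34\quad\text{on }(0,1],\qquad N(x)=\frac1{x^2}-\frac14\quad\text{on }[1,2].
\]
This density solves \eqref{eq:pde} in both of the following models:
\begin{center}
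\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Kernel&$B(x)$ on $(0,1)$&$B(x)$ on $(1,2)$\\
\hline
Uniform on $(0,1)$&$0$&$8/(4-x^2)$\\
$\delta_{1/2}$&$2/3$&$2x^2/(4-x^2)$\\
\hline
\end{tabular}
\end{center}
To check this, note that $BN=2x^{-2}\ind_{(1,2)}$ in the first model and $BN=\frac12\ind_{(0,2)}$ in the second. In both, the birth term minus $BN$ equals $3/2$ on $(0,1)$ and $-1/2$ on $(1,2)$, and so does $(xN)'+N$. Both rates are nondecreasing and blow up at the maximal size $2$.

\subsection{Constant growth and division rates}

Particular models can be unambiguous far above the thresholds. This is the case for $g=1$ and $B=R$, the first model of \cite{HNPRT}. The reason is a non-vanishing property of the Mellin transform, similar to the one proved in \cite{DET} for pure fragmentation.

\begin{proposition}
In a mitosis model with $g=1$, $B=R$ and $\kappa\ne\delta_{1/2}$, we have $q(Y)\ge4/3$, and yet $N$ is not ambiguous.
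\end{proposition}

\begin{proof}
Here $\lambda=R$ and $Y$ has the law of $X$, so \eqref{eq:state} reads $N(x)=2R[\Prb(X>x)-\Prb(\theta X>x)]$. Integrating against $jx^{j-1}\ind_{x\le A}$ gives $j\E X^{j-1}\ge R\,\E[X^j\ind_{X\le A}]$ for $j\ge1$. Hence $\E X^j\le j!\,R^{-j}$, and $X$ has an exponential moment. Integrating against $sx^{s-1}$ then gives
\[
s\,\E X^{s-1}=2R\,(1-\E\theta^s)\,\E X^s\qquad(\Re s\ge1).
\]
The cases $s=1,2$ yield $q(Y)=1/(1-\E\theta^2)\ge4/3$.

If $\E X^{s_1}=0$, the recursion and $|\E\theta^s|\le1/2$ give $\E X^{s_1+j}=0$ for all integers $j\ge0$. The complex measure $x^{s_1}N(x)\,dx$ would have an exponential moment and only zero moments. It would then vanish, which is absurd. So $\hat\nu_Y(1)\ne0$, and $\nu_Z\ne\Leb$ by \eqref{eq:fourier} and Lemma \ref{lem:kernel}(i).
\end{proof}

\subsection{Conclusion}

When the growth rate is known up to a constant and $Q(N)\le q_*^2$, equal mitosis can be decided from the size density without choosing between a size-dependent rate, an adder or another rule. Above this value there are densities for which even a perfect fit under $H_0$ does not exclude unequal division.

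The thresholds are of the same order as measured dispersions. The length at division of fission yeast has a coefficient of variation of about $7$--$8\%$ \cite{Facchetti}, well below $20.2\%$. The \textit{E.~coli} moments tabulated in \cite{OS} give coefficients of variation of the size between $30\%$ and $36\%$, although these come from lineages and not from population samples.

The constants in our tests are conservative, and we have not studied their numerical calibration. We also leave open the threshold when $g(x)=rx^\gamma$ with $\gamma$ unknown, and the separation rate at $\bar q=q_*^2$ for kernels that are not unimodal.

\appendix

\section{A lower bound on the Fourier coefficients of the kernel}

The following quantitative version of Lemma \ref{lem:kernel}(i) was used in Proposition \ref{prop:signal}(ii).

\begin{proposition}\label{prop:app}
For each $k\ge1$ there is $c_k>0$ such that $|1-\hat\nu_\theta(k)|\ge c_k\Delta(\kappa)$ for every kernel $\kappa$.
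\end{proposition}

\begin{proof}
Let $\psi(\theta)=1-\theta^{s_k}-(1-\theta)^{s_k}$. This function is symmetric about $1/2$, and $1-\hat\nu_\theta(k)=\E\psi(\theta)$. Its real part is
\[
\Re\psi(\theta)=\theta\big(1-\cos(k\omega\log\theta)\big)+(1-\theta)\big(1-\cos(k\omega\log(1-\theta))\big)\ge0 .
\]
By the proof of Lemma \ref{lem:kernel}(i), it vanishes in $(0,1)$ only at $1/2$.

As $\theta\to0$, we have $\Im\psi(\theta)\ge(k\omega-1)\theta-O(\theta^2)$. Since $\omega>9$, there is $\theta_0\in(0,1/2)$ such that $\Im\psi(\theta)\ge\theta(1-\theta)$ outside $I=[\theta_0,1-\theta_0]$.

On $I$ the function $\psi$ is smooth, with $\psi(1/2)=\psi'(1/2)=0$ and $\Re\psi''(1/2)=4k^2\omega^2>0$. By compactness there are $0<a\le b$ such that
\[
\Re\psi(\theta)\ge a(2\theta-1)^2,\qquad|\Im\psi(\theta)|\le b(2\theta-1)^2\qquad(\theta\in I).
\]
With $\eta=a/(2b)\le1$, we obtain on all of $(0,1)$
\[
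\Re\psi(\theta)+\eta\,\Im\psi(\theta)\ge\min(\eta,a/2)\;\theta(1-\theta)(2\theta-1)^2 .
\]
Taking expectations gives $\sqrt2\,|\E\psi(\theta)|\ge\min(\eta,a/2)\,\Delta(\kappa)$.
\end{proof}

\end{document}
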